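# STATIONARITY OF THE ACCUMULATION POINTS OF THE POLAK-RIBIÈRE-POLYAK METHOD WITH VANISHING STEPS: THE ROLE OF SMOOTHNESS AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Li and Qi proved $\liminf\|g_k\|=0$ for two Polak-Ribière-Polyak (PRP) algorithms, the second under a descent hypothesis. We ask whether $\lim\|g_k\|=0$. For an objective with a bounded level set and a locally Lipschitz gradient, we show that it does if the objective is $C^2$, has a piecewise $C^1$ gradient, is semialgebraic, or has at most two variables. The same holds for PRP with Wolfe or exact line searches along descent directions, provided the steps tend to zero. In general the answer is no. For every choice of the parameters there is a twice differentiable function on $\mathbb R^3$, with bounded Hessian and bounded level set, on which the iterates accumulate along the whole boundary of a square, although only its corners are stationary.

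## 1. Introduction

Conjugate gradient methods minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$, with gradient $g$, by the iteration

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.1}$$

where $g_k=g(x_k)$ and $t_k>0$. Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=d_k/\|d_k\|$. The PRP method [10, 11] takes

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.\tag{1.2}$$

For nonconvex $f$, global convergence usually means

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.3}$$

For bounded iterates this provides one stationary accumulation point. All accumulation points are stationary exactly when

$$\lim_{k\to\infty}\|g_k\|=0.\tag{1.4}$$

Powell [12] proved (1.3) for the PRP method with exact line searches when $s_k\to0$. He later showed that without this hypothesis the method can cycle among nonstationary points [13]. Gilbert and Nocedal [5] obtained (1.3) for the truncated parameter $\max\{\beta_k^{PRP},0\}$ under Wolfe and sufficient descent conditions; see also [3].

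Grippo and Lucidi [6] obtained (1.4) for the untruncated formula. Their line search caps $t_k$ by a multiple of $|g_k^Td_k|/\|d_k\|^2$, which keeps $\|d_k\|/\|g_k\|$ bounded. In [7] they gave further sufficient conditions for stationarity of the limit points, which they verified under generalized convexity or enforced by additional restrictions on the step.

Wei, Li and Qi [15] removed the cap. Their two line searches require

$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k-\frac\mu2\|s_k\|^2,\qquad \mu>0,\tag{1.5}$$

which forces $s_k\to0$. Their theorems conclude (1.3).

The purpose of this paper is to decide whether (1.4) was lost together with the cap. We have not found this question in the literature. The usual proofs do not address it, because they start from the assumption that $\|g_k\|$ stays away from zero forever. Near a stationary point $\beta_k^{PRP}$ can be arbitrarily large, and the resulting direction can carry the iterates far away before it decays.

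For a bounded level set and a locally Lipschitz gradient, the answer is as follows.

1. Property (1.4) holds if $f\in C^2$. It also holds if $g$ is piecewise $C^1$ or $f$ is semialgebraic (Lemma 3.3 and Theorem 3.4).
2. If $n\le2$, it holds with no further smoothness (Theorem 3.5).
3. If $n\ge3$, it can fail for every choice of the parameters, even when $f$ is twice differentiable everywhere with bounded Hessian (Theorem 4.4).

The first two statements need only monotone function values, vanishing steps and a weak Zoutendijk-type condition. In particular, they upgrade Powell's theorem [12] from (1.3) to (1.4) for all $C^2$ functions with a bounded level set, without any change to the method. The third shows that neither the continuity of the Hessian in the $C^2$ statement nor the bound $n\le2$ can be dropped.

The paper is organized as follows. Section 2 recalls the algorithms and isolates the properties that we use. Section 3 proves the positive results, Section 4 constructs the counterexample, and Section 5 contains some final remarks.

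## 2. Algorithms and their properties

Both algorithms of [15] use (1.1) and (1.2). We allow any $\alpha\in[0,1)$, and we consider infinite sequences with $g_k\ne0$ and $d_k\ne0$.

**Algorithm 1** (Armijo-type line search). Let $c,\rho\in(0,1)$ and $\mu,\epsilon,\eta>0$.

*Step 1.* Put $w_k=(g(x_k+\epsilon d_k)-g_k)/\epsilon$ and

$$\phi_k=-\frac{g_k^Td_k}{d_k^Tw_k}\tag{2.1}$$

if this quotient is defined and at least $\eta$. Otherwise put $\phi_k=1$.

*Step 2.* Let $t_k$ be the first of $\phi_k,\rho\phi_k,\rho^2\phi_k,\dots$ for which the resulting point and direction satisfy (1.5) and

$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2.\tag{2.2}$$

**Algorithm 2** (modified strong Wolfe-Powell line search). Let $\mu>0$ and $\lambda\in(0,1)$. Take any $t_k>0$ satisfying (1.5) and

$$\big|g_{k+1}^Tu_k+\mu\|s_k\|\big|\le\lambda|g_k^Tu_k|.\tag{2.3}$$

As in [15, Theorem 3.5], we assume for Algorithm 2 that $g_k^Td_k\le0$ for all $k$.

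**Assumption A.** The level set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption B.** The gradient $g$ is locally Lipschitz.

Let $L>0$ be a Lipschitz constant of $g$ on a convex neighborhood of $\Omega$, and let $M=\max_\Omega\|g\|$. Section 3 uses only the following properties of the iteration (1.1).

- **(P1)** $\beta_k=\vartheta_k\beta_k^{PRP}$ with $0\le\vartheta_k\le\bar\vartheta$ for a constant $\bar\vartheta$.
- **(P2)** $f(x_{k+1})\le f(x_k)$ and $s_k\to0$.
- **(P3)** $\min\{\|g_k\|^2,|g_k^Td_k|\}/\|d_k\|\to0$.

The next lemma is essentially contained in [15].

**Lemma 2.1.** *Under Assumptions A and B, Algorithms 1 and 2 satisfy (P1)–(P3).*

*Proof.* Property (P1) is trivial. By (1.5), $f(x_k)$ decreases and $\sum\|s_k\|^2<\infty$, which gives (P2). For Algorithm 2, (2.3) yields $(1-\lambda)|g_k^Tu_k|\le(L+\mu)\|s_k\|$, and (P3) follows.

For Algorithm 1 it suffices to show that $\|g_k\|^2=O(t_k\|d_k\|^2)$.

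*Case 1: $t_k=\phi_k$.* Then $t_k\ge\min\{1,\eta\}$, and $\|d_k\|\ge c\|g_k\|$ by (2.2).

*Case 2: $t=t_k/\rho$ was rejected.* For large $k$ the trial point lies in the neighborhood where $L$ applies. If (1.5) failed, then $(L+\mu)t\|d_k\|^2>2(1-\alpha)c\|g_k\|^2$. If (2.2) failed, then the Cauchy-Schwarz inequality gives $Lt\|d_k\|^2>(1-c)\|g_k\|^2$. ∎

*Remark 2.1.* Suppose that $g_k^Td_k\le0$ and $g_{k+1}^Td_k\ge\lambda g_k^Td_k$, as for a Wolfe or exact line search. Then $(1-\lambda)|g_k^Tu_k|\le L\|s_k\|$, so (P2) implies (P3).

*Remark 2.2.* Property (P1) covers $\max\{\beta_k^{PRP},0\}$. Under (2.2) it also covers the Liu-Storey formula [9], for which $\vartheta_k=\|g_{k-1}\|^2/|g_{k-1}^Td_{k-1}|\le1/c$. Lemma 2.1 remains true for the Liu-Storey version of Algorithm 1 proposed in [15, Remark 2.3]: in the last inequality of its proof, replace $\|g_k\|^2$ by $|g_k^Td_k|\ge c\|g_k\|^2$.

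## 3. Global convergence

Throughout this section, Assumptions A and B and properties (P1)–(P3) are in force. Put $f^*=\lim f(x_k)$ and $\theta_k=1/\|d_k\|$.

The first lemma says that, away from stationary points, the iterates move back and forth along an almost fixed line. It is related to the lemma of Gilbert and Nocedal [5] on slowly changing directions, but it allows negative $\beta_k$ and applies to finite stretches of the sequence.

**Lemma 3.1.** *Let $\delta>0$. Let $[p,q]=[p_m,q_m]$ be intervals of indices with $p_m\to\infty$ on which $\|g_k\|\ge\delta$. The following hold for large $m$, with limits as $m\to\infty$ uniform in $k\in[p,q]$.*

*(a) $\theta_k\to0$.*

*(b) For $k>p$ we have $0\ne\beta_k\to0$, $\theta_{k-1}/\theta_k\to0$, and $\|u_k-\operatorname{sgn}(\beta_k)u_{k-1}\|\le2M\theta_k$.*

*(c) $\min_\pm\|u_k\pm u_p\|\le3M\theta_k$, and the distance from $x_k$ to the line $x_p+\mathbb Ru_p$ is $o(\theta_k)$.*

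*(d) Suppose that $x_p\to a$ and $x_q\to b\neq a$, and put $e=(b-a)/\|b-a\|$. Then $u_k$ approaches $\{e,-e\}$ and $x_k$ approaches the line $a+\mathbb Re$. Every point of $[a,b]$ is a limit of points $x_{k_m}$ with $k_m\in[p,q]$. In particular, $f=f^*$ and $\|g\|\ge\delta$ on $[a,b]$.*

*Proof.* Whenever $\|g_k\|\ge\delta$, we have

$$|\beta_{k+1}|\le\bar\vartheta ML\|s_k\|/\delta^2.\tag{3.1}$$

Suppose that $d_k$ is bounded along a subsequence on which $\|g_k\|\ge\delta$. Along it, $d_{k+1}+g_{k+1}\to0$ and $\|g_{k+1}\|\ge\delta-o(1)$. The quotient in (P3) at the index $k+1$ is then $\|g_{k+1}\|+o(1)$, a contradiction. This proves (a).

By (3.1), $\beta_k\to0$ for $k>p$. Hence $\theta_{k-1}/\theta_k\le M\theta_{k-1}+|\beta_k|\to0$. Also $\beta_k\ne0$, because $\|d_k\|>M$. The last claim in (b) follows from $\|d_k-\beta_kd_{k-1}\|\le M$ by normalizing the two vectors.

By (b), $\sum_{p\le j<k}\theta_j=o(\theta_k)$. Summing the changes of direction gives the first claim in (c). The distance in (c) is then at most $3M\sum_{p\le j<k}\|s_j\|\theta_j=o(\theta_k)$. Finally, (d) follows from (a), (c) and $s_k\to0$. ∎

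**Lemma 3.2.** *Property (1.3) holds.*

*Proof.* Otherwise Lemma 3.1 applies to the intervals $[m,m+1]$. The positive numbers $\theta_k$ would then tend to zero and be eventually increasing. ∎

Put $H=\frac12\|g\|^2$. Its Clarke directional derivative [2] is

$$H^\circ(x;e)=\limsup_{y\to x,\ t\downarrow0}\frac{H(y+te)-H(y)}t=\max_{\xi\in\partial H(x)}\xi^Te .$$

**Assumption C.** Every segment $[a,b]\subset\Omega$ with $H(b)<H(a)$ has an interior point $\bar x$ with $H^\circ(\bar x;b-a)<0$.

We call $g$ *piecewise $C^1$* if, near each point, it is a continuous selection of finitely many $C^1$ maps.

**Lemma 3.3.** *Assumption C holds if $f\in C^2$, if $g$ is piecewise $C^1$, or if $f$ is semialgebraic.*

*Proof.* The function $\varphi(t)=H(a+t(b-a))$ is Lipschitz on $[0,1]$, so $\varphi'<0$ on a set of positive measure. It suffices to show that, for almost every $t$,

$$\xi^T(b-a)=\varphi'(t)\quad\text{for all }\xi\in\partial H(a+t(b-a)).\tag{3.2}$$

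This is clear if $f\in C^2$.

If $g$ is piecewise $C^1$, so is $H$, and $\partial H$ lies in the convex hull of the gradients of the active pieces [14, Proposition 4.3.1]. The set of $t$ at which a given piece is active has at most countably many isolated points. At its other points, the derivative of that piece along the segment equals $\varphi'(t)$ whenever the latter exists. This gives (3.2).

If $f$ is semialgebraic, then $H$ is semialgebraic and locally Lipschitz. Such functions satisfy the chain rule (3.2) almost everywhere along every absolutely continuous curve [4, Theorem 5.8]. ∎

We can now prove the first main theorem. The mechanism is that the sign of $\beta_k$ always points the next direction toward larger values of $\|g\|$. Once the iterates have left the stationary points along a line, they cannot return.

**Theorem 3.4.** *Suppose that Assumptions A, B and C and properties (P1)–(P3) hold. Then $\|g_k\|\to0$.*

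*Proof.* Suppose that $\limsup\|g_k\|>2\delta>0$. By Lemma 3.2 there are intervals $[p,q]$, with $p\to\infty$, such that

$$\|g_p\|\ge2\delta,\qquad \|g_k\|\ge\delta\ \ (p\le k\le q),\qquad \|g_{q+1}\|<\delta.\tag{3.3}$$

Pass to a subsequence with $x_p\to a$ and $x_q\to b$. Then $\|g(b)\|=\delta<\|g(a)\|$. Put $e=(b-a)/\|b-a\|$. By Lemma 3.1(d) and Assumption C, there is an interior point $\bar x$ of $[a,b]$ with $H^\circ(\bar x;e)<0$.

Let $k$ be the last index in $[p,q]$ with $e^T(x_k-\bar x)\le0$. Then $k<q$ and $e^Tu_k>0$. By Lemma 3.1(d), $x_k\to\bar x$ and $u_k\to e$; in particular $k>p$. Along a further subsequence, $u_{k-1}\to\sigma e$ with $\sigma\in\{1,-1\}$. Lemma 3.1(b) then gives $\sigma\beta_k>0$.

On the other hand,

$$g_k^Ty_{k-1}=H(x_k)-H(x_{k-1})+\tfrac12\|y_{k-1}\|^2.\tag{3.4}$$

Here $\sigma(x_k-x_{k-1})=\|s_{k-1}\|(e+o(1))$, both points tend to $\bar x$, and $\|y_{k-1}\|^2=o(\|s_{k-1}\|)$. Since $H$ is locally Lipschitz, for either value of $\sigma$ we obtain

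$$\limsup\frac{\sigma\,g_k^Ty_{k-1}}{\|s_{k-1}\|}\le H^\circ(\bar x;e)<0.$$

By (P1), $\sigma\beta_k\le0$ for large $m$. This is a contradiction. ∎

In the plane a different obstruction appears, and it needs no additional smoothness. Near the limiting segment, $f-f^*$ is approximately $\|g\|$ times the distance to the segment. This product cannot decrease along a line that starts where $\|g\|$ is very small.

**Theorem 3.5.** *Suppose that $n\le2$ and that Assumptions A and B and properties (P1)–(P3) hold. Then $\|g_k\|\to0$.*

*Proof.* The case $n=1$ reduces to $n=2$ by adding $z^2/2$ in a second variable $z$. Let $n=2$, and suppose that $x_q\to a$ along a subsequence, with $G_0=\|g(a)\|>0$. Put $l_0=G_0/(2L)$ and fix $\delta>0$ with

$$\frac{2\delta}{G_0}\Big(1+\frac{\operatorname{diam}\Omega}{l_0}\Big)<1.\tag{3.5}$$

Let $p$ be the smallest index such that $\|g_k\|\ge\delta$ on $[p,q]$. By Lemma 3.2, $p\to\infty$ and $\|g_p\|\to\delta$. We may assume that $x_p\to b$. Then $l=\|b-a\|>l_0$.

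Choose orthonormal coordinates $(\xi,z)$ with $a=(0,0)$ and $b=(l,0)$. Since $f=f^*$ on $[a,b]$, we have $g(\xi,0)=(0,\psi(\xi))$ for $0\le\xi\le l$. After a reflection if necessary,

$$\psi\ge\delta\ \text{ on }[0,l],\qquad \psi(l)=\delta,\qquad \psi\ge G_0/2\ \text{ on }[0,l_0].$$

Write $x_k=(\xi_k,z_k)$. Shorten $[p,q]$ so that it starts after the last index with $\xi_k>l$ and ends before the next index with $\xi_k<0$, if such indices exist. Now $0\le\xi_k\le l$ throughout, and still $x_p\to b$ and $x_q\to a$. We apply Lemma 3.1 to the shortened intervals.

Uniformly in $k$, we have $0\le f(x_k)-f^*=z_k(\psi(\xi_k)+o(1))$. Put $Z=z_p$. Monotonicity of $f(x_k)$ gives

$$0\le z_k\le(1+o(1))\frac{\delta Z}{\psi(\xi_k)}\le2Z.\tag{3.6}$$

Let $\omega_k$ be the slope of $d_k$, and put $\omega=\omega_p$ and $W=Z+|\omega|$. For $p<j\le q$,

$$\det(u_p,d_j)=\beta_j\det(u_p,d_{j-1})-\det(u_p,g_j).$$

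The first term on the right tends to zero by Lemma 3.1(b),(c). The second has modulus $\psi(\xi_j)+o(1)$. Hence

$$|\omega_j-\omega|\ge|\det(u_p,u_j)|\ge\delta\theta_j/2.\tag{3.7}$$

We claim that if $k=k_m$ and $\xi_k$ has a positive limit, then $\theta_k<4W/\delta$ for large $m$. Otherwise, along a subsequence, (3.7) gives $|\omega_j|\ge\delta\theta_j/4$ for $k<j<q$. By (3.6),

$$|\xi_{j+1}-\xi_j|=\frac{|z_{j+1}-z_j|}{|\omega_j|}\le\frac{8Z}{\delta\theta_j}\le\frac{2\theta_k}{\theta_j}.$$

The sum of these bounds over $k<j<q$ tends to zero by Lemma 3.1(b). Since also $s_k\to0$, we get $\xi_k-\xi_q\to0$. This contradicts $\xi_q\to0$ and proves the claim.

In particular $W>0$, and for such indices Lemma 3.1(c) gives

$$z_k=Z+\omega(\xi_k-\xi_p)+o(W).$$

Pass to a subsequence with $(Z,\omega)/W\to(\hat Z,\hat\omega)$, so that $\hat Z+|\hat\omega|=1$. Put $A(\xi)=\hat Z+\hat\omega(\xi-l)$. By (3.6) and Lemma 3.1(d),

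$$0\le A(\xi)\le2\delta\hat Z/G_0\qquad(0<\xi\le l_0).$$

Therefore $|\hat\omega|\le2\delta\hat Z/(G_0l_0)$, and

$$\hat Z=A(l)\le\frac{2\delta}{G_0}\Big(1+\frac l{l_0}\Big)\hat Z.$$

By (3.5), $\hat Z=0$, and then $\hat\omega=0$. This contradicts $\hat Z+|\hat\omega|=1$. ∎

Combining these theorems with Lemmas 2.1 and 3.3 and Remark 2.1 gives the following.

**Corollary 3.6.** *Let Assumptions A and B hold. Suppose that $f\in C^2$, or $g$ is piecewise $C^1$, or $f$ is semialgebraic, or $n\le2$. Then every accumulation point is stationary for each of the following methods:*

*(a) Algorithm 1;*

*(b) Algorithm 2, provided $g_k^Td_k\le0$ for all $k$;*

*(c) the PRP method with Wolfe or exact line searches along descent directions, provided $s_k\to0$.*

*Remark 3.1.* If $\beta_k\ge0$ for all large $k$, then Assumption C can be omitted from Theorem 3.4. Indeed, on the intervals (3.3), Lemma 3.1(b),(d) gives $\beta_k>0$ and $u_k\to e$ uniformly. Hence $\sum_{p\le k<q}\|s_k\|$ is bounded. Summing (3.4) gives
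$$H(x_q)-H(x_p)\ge-\tfrac12L^2\sum_{p\le k<q}\|s_k\|^2\to0,$$
contrary to (3.3). Thus any counterexample must reverse direction infinitely often.

## 4. A counterexample in three dimensions

Fix all parameters of Algorithms 1 and 2. The iterates will follow a square spiral. At each corner the gradient is tiny, which produces a huge direction. This direction carries the iterates along the next side, in a repeated pattern of two steps forward and one step back.

Prescribing an orbit and then fitting a function to it by local corrections is a known technique; see [13] and, for a recent instance, [8]. Spirals of this general kind also underlie the examples of nonconvergent descent in [1]. Here we must in addition control the initial trial step (2.1) and every rejected trial step.

Below, $m\ge m_0$ with $m_0$ sufficiently large. Constants in $O(\cdot)$ do not depend on $m$ or $m_0$.

### 4.1. The model path

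Write $x=(x',x'',z)$ and $v=(0,0,1)$. Let $S$ be the boundary of the square $[-1,1]^2\times\{0\}$, and let $\psi(x)=(x'^2-x''^2)^4$. Put

$$e_m=\big(\cos\tfrac{m\pi}2,\ \sin\tfrac{m\pi}2,\ 0\big),\qquad r_m=1-2^{-m},\qquad P_m=r_{m-1}e_{m-1}+r_me_m .$$

The edge $E_m=[P_m,P_{m+1}]$ has direction $e_{m+1}$ and length $|E_m|=r_{m-1}+r_{m+1}$. Note that $\psi(P_m)=O(16^{-m})$.

For $0<\gamma<\lambda/4$, define three sequences of period three:

| $i\bmod 3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $a_i$ | $1-\gamma+\gamma^2$ | $\gamma$ | $-\gamma^2$ |
| $\sigma_i$ | $-\gamma^2$ | $-a_0$ | $\lambda/2$ |
| $b_i$ | $10$ | $12$ | $11$ |

They satisfy $|a_i|,|\sigma_i|<1$ and

$$\sigma_ia_i<0,\qquad|\sigma_{i+1}+a_i|<\lambda|\sigma_i|,\qquad a_1<\lambda|\sigma_1|.\tag{4.1}$$

Put $\xi_i=\sum_{0\le l<i}a_l$ and $\Gamma=\mathbb Z+\{\xi_0,\xi_1,\xi_2\}$. Then $\xi_{i+3}=\xi_i+1$.

Regard $\xi_0,\xi_1,\xi_2$ as polynomials in $\gamma$ modulo constants. They are the affinely independent points $0$, $\gamma^2-\gamma$ and $\gamma^2$. For $R>1$, the point $\xi_i+Ra_i=(1-R)\xi_i+R\xi_{i+1}$ is therefore none of the three. Avoiding a countable set, we can fix $\gamma$ so that $\xi_i+\rho^{-j}a_i\notin\Gamma$ for all $i\ge0$ and $j\ge1$. By periodicity we can then fix $0<\nu<\gamma^2/2$ such that

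$$\operatorname{dist}(\xi_i+\rho^{-j}a_i,\Gamma)>\nu\quad\text{whenever }j\ge1\text{ and }\rho^{-j}|a_i|<20.\tag{4.2}$$

Let $I_m=3\cdot8^m-1$ and $h_m=|E_m|/(8^m+\gamma^2)$. When $m$ is fixed, write $I=I_m$, $h=h_m$ and $e=e_{m+1}$. The *model points*

$$\bar x_i=P_m+h\xi_ie\qquad(0\le i\le I)$$

lie on $E_m$, and $\bar x_I=P_{m+1}$.

Let $K=2L_\psi+4\mu$, where $L_\psi$ is a Lipschitz constant of $\psi$ on the square. The *model gradients* are $\bar g_0=0$ and

$$\bar g_i=\mu h\sigma_ie+\big(\psi(\bar x_i)+Khb_i\big)v\qquad(0<i<I).$$

For $2\le i<I$, let $\bar\beta_i$ be the PRP parameter formed from $\bar g_{i-1}$ and $\bar g_i$. The vertical components of these two vectors are at least $10Kh$. Their difference has the sign of $b_i-b_{i-1}$ and modulus at least $Kh/2$. The vertical contribution to $\bar g_i^T(\bar g_i-\bar g_{i-1})$ thus has modulus at least $5K^2h^2$, while the horizontal one has modulus at most $2\mu^2h^2$. Also $\|\bar g_i-\bar g_{i-1}\|\le3Kh$. Hence

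$$\operatorname{sgn}\bar\beta_i=\operatorname{sgn}(a_{i-1}a_i),\qquad0<|\bar\beta_i|\le0.39.\tag{4.3}$$

### 4.2. The iterates

A *pass* is the part of the sequence that runs from $P_m$ to $P_{m+1}$. In the next lemma, indices are counted from the start of the pass, and the $g_i$ are prescribed vectors.

**Lemma 4.1.** *Fix $m$. Let $g_{-1},d_{-1}$ be orthogonal to $e$, with $g_{-1}^Td_{-1}<-\|g_{-1}\|^2$. For every small $\tau>0$ there are points $x_0=P_m,\dots,x_I=P_{m+1}$, and data $g_i$, $d_i$, $t_i>0$ for $0\le i<I$, that continue $(g_{-1},d_{-1})$ according to (1.1) and (1.2) and have the following properties.*

*(a) $x_i-\bar x_i\in\mathbb Rv$; $g_i,d_i\in\operatorname{span}\{e,v\}$ for $i\ge1$; and $g_1^Tu_0=-\mu\|s_0\|$.*

*(b) As $\tau\to0$, we have $x_i\to\bar x_i$, $g_i\to\bar g_i$ and $u_i\to\operatorname{sgn}(a_i)e$.*

*(c) $\|d_0\|=\tau$ and $g_0=-d_0+o(\tau)$. Moreover, $\|d_i\|\to\infty$ for $i\ge1$, and $\|d_i\|/\|d_{i-1}\|\to|\bar\beta_i|$ for $i\ge2$.*

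*The same holds with no preceding data and $d_0=-g_0$.*

*Proof.* For a slope $\omega$ in a small interval $[-\omega_0,\omega_0]$, put

$$u=\frac{e+\omega v}{\sqrt{1+\omega^2}},\qquad d_0=\tau u,\qquad g_0=\beta d_{-1}-\tau u.$$

The PRP recursion holds at $i=0$ if

$$\beta\big(\|g_{-1}\|^2+g_{-1}^Td_{-1}\big)=\|\beta d_{-1}-\tau u\|^2+\tau u^Tg_{-1}.$$

The coefficient on the left is nonzero. The implicit function theorem gives a smooth solution $\beta(\tau,\omega)$ with $\beta(0,\omega)=0$. Since $u^Tg_{-1}=O(|\omega|)$, this solution is $O(\tau^2+\tau|\omega|)$, with constants depending on the given data. If there are no preceding data, take $g_0=-\tau u$.

Let $g_1=\bar g_1+\kappa(\omega)e$, where $\kappa(\omega)$ is determined by $g_1^Tu=-\mu ha_0\sqrt{1+\omega^2}$. The function $\kappa$ is continuous and $\kappa(0)=0$. Put $g_i=\bar g_i$ for $i\ge2$, and define $d_i$ by the PRP recursion. For small $\omega_0$, the parameter $\beta_2$ is close to $\bar\beta_2$, and the later parameters equal $\bar\beta_i$.

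As $\tau\to0$, the number

$$D=\tau\beta_1=\tau\,\frac{g_1^T(g_1-g_0)}{\|g_0\|^2}$$

tends to $+\infty$ uniformly in $\omega$, because $0<\|g_0\|=O(\tau)$. Since $d_1=Du-g_1$, we get $d_i/D\to\beta_2\cdots\beta_i\,u$ uniformly for $i\ge1$. By (4.3), $e^Td_i$ has the sign of $a_i$, and the slope of $d_i$ tends to $\omega$.

Put $t_i=ha_i/(e^Td_i)>0$. Then $x_i$ has horizontal projection $\bar x_i$. The height of $x_I$ is continuous in $\omega$ and tends uniformly to $|E_m|\omega$. For small $\tau$ it therefore vanishes at some $\omega=\omega(\tau)$, and $\omega(\tau)\to0$. This choice gives all the assertions. ∎

We now construct the passes $m_0,m_0+1,\dots$ in turn. For $i\ge1$, (4.1) and Lemma 4.1 give $g_i^Td_i\to-\infty$ as $\tau\to0$. The last gradient and direction of a pass thus satisfy the hypothesis of the lemma for the next one. In each pass we take $\tau$ so small that the following hold.

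- **(Q1)** We have $g_i^Td_i\le-c\|g_i\|^2$ for $0\le i<I$. Condition (2.3) holds for the last step of the preceding pass and for all steps of this pass but the last. For the last step it holds strictly with $g_I$ replaced by zero.
- **(Q2)** The norms $\|x_i-\bar x_i\|$, $\|g_i-\bar g_i\|$ and $\|u_i-\operatorname{sgn}(a_i)e\|$ are at most $h^3$. Also $\|s_i\|\le h$ and $|g_i^Tu_i|\le\mu h$.
- **(Q3)** We have $t_0\ge\eta$, $\epsilon\tau\le h^3$ and $-g_0^Td_0\le t_0\|d_0\|^2$. For $i\ge1$, $t_i\le\eta$.
- **(Q4)** The points $\hat x_i=x_i+\epsilon d_i$, $i\ge1$, have norm at least $20$. They are at distance greater than $2$ from one another and from those of all earlier passes.

In (Q1), condition (2.3) follows from Lemma 4.1(a) for the first step and from (4.1) for the others. For the last step of the preceding pass it follows from $g_0\to0$. The remaining requirements follow from Lemma 4.1(b),(c) and (4.3).

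Concatenate the passes and renumber the iterates $k=1,2,\dots$. Each $k$ has a pass $m$, a position $i$ with $0\le i<I_m$, and a model point, which we denote by $\bar x_k$. Prescribe the values

$$f_k=V_m-2\mu ih_m^2,\qquad V_m=\sum_{j\ge m}2\mu I_jh_j^2=O(h_m).$$

Each step decreases the value by $2\mu h_m^2$. By (Q2), these values satisfy (1.5).

### 4.3. The objective function

Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. Let

$$F(x)=\chi(x/4)\,z\psi(x)+1-\chi(x/4).$$

Define the affine function

$$\Lambda_m(x)=V_m-(V_m-V_{m+1})\frac{e_{m+1}^T(x-P_m)}{|E_m|}.$$

Since $|\xi_i-i/3|\le1$, we have $|\xi_i-(i/I)\xi_I|\le2$. It follows that

$$\|\nabla\Lambda_m\|\le6\mu h,\qquad|\Lambda_m(\bar x_i)-(V_m-2\mu ih^2)|\le12\mu h^2\quad(0\le i\le I).\tag{4.4}$$

Put $\delta_m=2^{-m-5}$. Choose smooth functions $\chi_m$ with values in $[0,1]$, equal to $1$ within distance $\delta_m$ of $E_m$ and to $0$ beyond distance $2\delta_m$, whose derivatives of order $j\le2$ are $O(\delta_m^{-j})$. Set $\chi_{m_0-1}=0$.

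For $j\le m-2$, the distance from $E_j$ to the line through $E_m$ is at least $r_m-r_{j+1}\ge8\delta_j$. Thus $\chi_j$ vanishes near that line, and only consecutive supports meet. Define

$$G=\sum_{m\ge m_0}\Big[\chi_m\big(\Lambda_m+31\mu h_m^2\big)-\chi_m\chi_{m+1}V_{m+1}\Big].$$

Within distance $\delta_m$ of $E_m$,

$$G=\Lambda_m+31\mu h_m^2+\sum_{j=m\pm1}\chi_j\big(\Lambda_j-V_{\max\{j,m\}}+31\mu h_j^2\big).$$

Consecutive edges are perpendicular, so $\Lambda_j=V_{\max\{j,m\}}$ on the line through $E_m$ for $j=m\pm1$. On that line, within distance $\delta_m$ of $E_m$, we therefore have

$$31\mu h^2\le G-\Lambda_m=O(h^2),\qquad\nabla G=O(h).\tag{4.5}$$

Let $B_k$ be the closed ball with center $\bar x_k$ and radius $\nu h_m$. Distinct model points on $E_m$ are at least $\gamma^2h_m$ apart. Those other than a shared corner are at least $\gamma h_m$ from the line through an adjacent edge. Hence the balls are disjoint. Put

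$$A_k(x)=f_k+g_k^T(x-x_k)+\frac{\kappa_k}2\|x-x_k\|^2,$$

where $\kappa_k=-g_k^Td_k/(t_k\|d_k\|^2)\in(0,1]$ if $i=0$, and $\kappa_k=0$ otherwise.

For $i\ge1$, use (Q3) to choose $\bar\phi_k\in[\eta,\eta/\rho)$ such that $t_k=\rho^j\bar\phi_k$ for some integer $j\ge0$. Put

$$\pi_k=(1-\epsilon/\bar\phi_k)(g_k^Tu_k)u_k=O(h_m).$$

The objective function is

$$f=F+G+\sum_k\chi\Big(\frac{x-\bar x_k}{\nu h_m}\Big)(A_k-F-G)+\sum_{k:\,i\ge1}\chi(x-\hat x_k)\,\pi_k^T(x-\hat x_k).\tag{4.6}$$

**Lemma 4.2.** *The function $f$ is twice differentiable everywhere and $C^\infty$ outside $S$. Its gradient and Hessian are bounded, $\Omega$ is bounded, and $\nabla f=\psi v$ on $S$. Moreover, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

*Proof.* The derivatives of order $j\le2$ of the $m$th term of $G$ are $O(h_m\delta_m^{-j})$. In particular, $F+G$ has bounded Hessian outside $S$.

By (4.4), (4.5), (Q2) and $\psi(P_m)=O(h_m)$, the function $A_k-F-G$ has value $O(h_m^2)$ and gradient $O(h_m)$ at $\bar x_k$. Since its Hessian is bounded, the same estimates hold on $B_k$. The $k$th term of the first sum in (4.6) therefore has derivatives of order $j\le2$ of size $O(h_m^{2-j})$.

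Thus the terms of $G$ and of the first sum that belong to pass $m$ have values $O(8^{-m})$, gradients $O(4^{-m})$ and Hessians $O(1)$. Their supports are at distance at least $2^{-m-2}$ from $S$, and they overlap a bounded number of times. Near $S$ this gives

$$f-F=O(\operatorname{dist}(x,S)^3),\qquad\nabla(f-F)=O(\operatorname{dist}(x,S)^2).$$

So $f-F$ is twice differentiable at each point of $S$, with zero first and second derivatives there.

Outside $S$ all sums are locally finite. The terms of the last sum in (4.6) have disjoint supports by (Q4), and they are $O(h_{m_0})$ together with their first two derivatives. This proves the regularity claims. It also shows that $f\ge3/4$ for $\|x\|\ge4$. Since $f_1=V_{m_0}<1/2$, the level set is bounded.

Finally, $f=A_k$ on the ball with center $\bar x_k$ and radius $\nu h_m/2$, and this ball contains $x_k$ in its interior. ∎

**Lemma 4.3.** *If the index $k$ has position $i\ge1$, then every trial step $\rho^{-j}t_k$ with $j\ge1$ violates (1.5).*

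*Proof.* Put $y=x_k+\rho^{-j}s_k$ and $\ell=\|y-x_k\|$. Since $g_k^Ts_k<0$, it suffices to show that $f(y)>f_k-\mu\ell^2/2$. If $\ell\ge6$, then $\|y\|\ge4$, and $f(y)\ge3/4>f_k$.

Let $\ell<6$, and put $T=\rho^{-j}|a_i|$. The horizontal projection of $y$ is $\bar y=\bar x_k+\rho^{-j}ha_ie$, which lies on the line through $E_m$. We have $\ell\ge Th$, and $\|y-\bar y\|=O(h^3)$ by (Q2). As $\nabla f$ is bounded, it suffices to prove

$$f(\bar y)-f_k+\frac\mu2T^2h^2\ge\mu h^2.\tag{4.7}$$

Note that $F(\bar y)\ge0$, and that the last sum in (4.6) vanishes at $\bar y$. By (4.4),

$$\Lambda_m(\bar y)\ge f_k-(12+6T)\mu h^2.\tag{4.8}$$

*Case 1: $\operatorname{dist}(\bar y,E_m)>\delta_m$.* Only terms from passes $m-1,m,m+1,\dots$ can be nonzero at $\bar y$. Hence $f(\bar y)-f_k\ge-O(h)$. Since $Th\ge\delta_m$ and $\delta_m^2/h_m\to\infty$, (4.7) follows.

*Case 2: $\operatorname{dist}(\bar y,E_m)\le\delta_m$ and $\bar y$ lies in no ball $B_l$.* By (4.5) and (4.8), the left side of (4.7) is at least

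$$\mu h^2\big(19-6T+\tfrac12T^2\big)=\mu h^2\big(1+\tfrac12(T-6)^2\big).$$

*Case 3: $\operatorname{dist}(\bar y,E_m)\le\delta_m$ and $\bar y\in B_l$.* The center $\bar x_l$ must be a model point of $E_m$, possibly an endpoint. By (4.2), $T\ge20$. The value $f(\bar y)$ is a convex combination of $(F+G)(\bar y)$ and $A_l(\bar y)$. The first of these is at least $\Lambda_m(\bar y)$. By (Q2), (4.4) and $\nu<1/32$, the second satisfies

$$A_l(\bar y)\ge f_l-\mu h^2\ge\Lambda_m(\bar y)-14\mu h^2.$$

By (4.8), the left side of (4.7) is at least $\mu h^2(\frac12T^2-6T-26)>\mu h^2$. ∎

**Theorem 4.4.** *Let $\alpha\in[0,1)$, $c,\rho,\lambda\in(0,1)$ and $\mu,\epsilon,\eta>0$ be arbitrary. There are $f:\mathbb R^3\to\mathbb R$ and $x_1$ with the following properties.*

*(a) The function $f$ is twice differentiable everywhere, has bounded Hessian, and is $C^\infty$ outside $S$. In particular $g$ is globally Lipschitz. The level set $\Omega$ is bounded.*

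*(b) Algorithm 1 generates an infinite sequence, which is also a sequence of Algorithm 2 with descent directions.*

*(c) The set of accumulation points is $S$. Only its four corners are stationary, and $\limsup\|g_k\|=1$.*

*Proof.* Take $f$ from (4.6) and $x_1=P_{m_0}$. Part (a) is Lemma 4.2.

By construction, the prescribed sequence satisfies (1.1), (1.2), (1.5), (2.2) and (2.3). For (b), it remains to check that Algorithm 1 selects the prescribed step at each $x_k$.

If $i=0$, then (Q3) places $x_k+\epsilon d_k$ in the ball where $f=A_k$. Hence $w_k=\kappa_kd_k$, and (2.1) gives $\phi_k=t_k\ge\eta$. This first trial step is accepted.

If $i\ge1$, then $g(x_k+\epsilon d_k)=\pi_k$. Hence $d_k^Tw_k=-g_k^Td_k/\bar\phi_k$, and (2.1) gives $\phi_k=\bar\phi_k$. The prescribed $t_k$ is one of the trial steps, and Lemma 4.3 rejects all the larger ones. This proves (b).

The edges $E_m$ approach the four sides of $S$ in turn, and $h_m\to0$. So the accumulation set is $S$. On $S$ we have $\|g\|=\psi$, which vanishes only at the corners and has maximum $1$. ∎

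*Remark 4.1.* Adding half the squared norm of $n-3$ further variables, started at zero, gives a counterexample in every dimension $n\ge3$. It is again twice differentiable, with bounded Hessian and bounded level set.

## 5. Final remarks

For $C^2$ objectives with a bounded level set, the algorithms of Wei, Li and Qi retain the full conclusion of Grippo and Lucidi without the cap on the step. Under a Lipschitz gradient alone this is true in the plane and false from dimension three on. There the conclusion (1.3) of [15] cannot be improved to (1.4).

The counterexample is a statement about exact arithmetic, since its search directions are extremely long. It also uses the fact that the rule (2.1) permits arbitrarily large initial trial steps, which occur at the corners of the spiral. We do not know whether a counterexample exists for Algorithm 1 when $\phi_k$ is held constant. Theorems 3.4 and 3.5 apply to that variant, because Lemma 2.1 uses only a positive lower bound on $\phi_k$.
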